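\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ric}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large The algebraic Riccati equation with an accretive operator:\\[2pt]
solvability and the sharp H\"older exponent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We study the equation $A^*P+PA+P\Gamma P=F$ in a complex Hilbert space, where $A$ is $m$-accretive, $\Gamma$ and $F\geq0$ are bounded and self-adjoint, and no detectability is assumed. If $0<g_0\leq\Gamma\leq g_1$, the nonnegative solution is unique and, on bounded sets, it is a H\"older function of $F$ in the operator norm, with exponent $\sqrt{g_0g_1}/(g_0+g_1)$. Even for matrices, no larger exponent holds with a constant independent of $A$ and of the dimension. For $\Gamma$ of arbitrary sign, a nonnegative solution exists for all small $F$ if and only if $\Gamma$ is uniformly positive on the approximate eigenvectors of $A^*$ along the imaginary axis. The same condition decides the $H^\infty$-control problem with small state weight. Finally, for the Klein--Gordon equation on a closed manifold of negative curvature, with a smooth coefficient $a$ satisfying this condition, the supremum of the H\"older exponents near $F=0$ is exactly $\sqrt{a_-a_+}/(a_-+a_+)$, where $a_\pm$ are the extremal long-time averages of $a$ along geodesics.

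\section{Introduction}

Consider the control system
\begin{equation}
y'(t)+Ay(t)=B_1w(t)+B_2u(t),\qquad y(0)=0,\qquad z(t)=(C_1y(t),u(t)), \label{sys}
\end{equation}
in a Hilbert space $H$, with bounded operators $B_1,B_2,C_1$. In the $H^\infty$-control problem one looks for a stabilizing feedback under which the map from the disturbance $w$ to the output $z$ has $L^2$-norm less than a given $\gamma$. The feedback is $u=-B_2^*Py$, where $P\geq0$ solves
\begin{equation}
\Ric(P):=A^*P+PA+P\Gamma P=F, \label{are}
\end{equation}
with $F=C_1^*C_1$ and $\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*$. We are interested in the well-posedness of (\ref{are}) when $A$ is only $m$-accretive, as it is for undamped waves, and $F\geq0$ may be arbitrarily degenerate. Then the closed loop need not be exponentially stable, and the linearization of (\ref{are}) need not be invertible.

For $\Gamma\geq0$, the classical theory gives existence under stabilizability and uniqueness under detectability (see \cite{Zab}, \cite{CZ}). Uniqueness for $F=0$ is studied in \cite{PZ}. For indefinite $\Gamma$, the existence of a stabilizing solution is equivalent, under standard hypotheses, to the solvability of the $H^\infty$ problem itself \cite{Keu}. The usual perturbation bounds concern the stabilizing solution and deteriorate as the closed loop loses stability (see e.g.\ \cite{KHe}). For matrices, the continuity of the maximal solution in the critical case is treated in \cite{LR}, and $H^\infty$ state feedback with zeros on the imaginary axis in \cite{Sch}.

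A direct approach for $\Gamma=I$ uses the monotonicity of $P\mapsto P^2$ on nonnegative Hilbert--Schmidt operators (see \cite{Tem} and \cite{Bar}, Chapter II). Marinoschi \cite{Mar} proposed to extend it to general $\Gamma\geq0$ and to $A\geq0$, and built an approximation method on it in \cite{Mar2}. That work is our starting point, but it leaves the problem open for two reasons. First, Theorem 3.1 of \cite{Mar}, on the case $A\geq0$, requires $\Gamma$ to be both coercive and Hilbert--Schmidt, which forces $\dim H<\infty$. Second, the map $P\mapsto P\Gamma P$ is in general not monotone. For $\Gamma=\operatorname{diag}(1,4)$, $v=(1,1)^\top$, $x=(2,-1)^\top$, $P=vv^\top$ and $Q=P+\varepsilon xx^\top$, one finds
\[
\operatorname{tr}\,[(Q\Gamma Q-P\Gamma P)(Q-P)]=-20\varepsilon^2+O(\varepsilon^3).
\]

We show that a nonscalar $\Gamma$ changes the regularity of the solution map, and we measure the change exactly. Set
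\[
\vartheta(g_0,g_1):=\frac{\sqrt{g_0g_1}}{g_0+g_1}.
\]
If $0<g_0\leq\Gamma\leq g_1$, then, for every $m$-accretive $A$,
\begin{equation}
\|P(F_1)-P(F_2)\|\leq C(g_0,g_1)\,\|F_1-F_2\|^{\vartheta(g_0,g_1)},\qquad 0\leq F_1,F_2\leq1, \label{main}
\end{equation}
and the exponent is the best possible. For $A=0$ and $\Gamma=I$ this is the familiar $\frac12$-H\"older continuity of the operator square root. The exponent $\frac12$ is lost as soon as $g_0<g_1$.

The number $2\vartheta(g_0,g_1)$ is the Kantorovich constant, called the first antieigenvalue in the theory originating in \cite{Gus}. The role of $g_1/g_0$ resembles that of the ellipticity ratio in the sharp H\"older estimate of Piccinini and Spagnolo \cite{PS}, whose proof also rests on a monotonicity formula. To our knowledge, no such exponent was known for Riccati equations.

The paper is organized as follows. Theorem \ref{T2} proves (\ref{main}) in a stronger form, which bounds the error of an approximate solution by its residual. Theorem \ref{T3} allows $\Gamma$ to be indefinite and gives a necessary and sufficient condition for solvability for all small $F\geq0$. When $\Gamma\geq0$, the smallness is not needed. Theorem \ref{T4} shows that the same condition decides the $H^\infty$ problem for small $C_1$. Theorem \ref{T5} proves the optimality of (\ref{main}). Finally, Theorem \ref{T6} shows that the loss of regularity occurs for one fixed partial differential equation. It computes the critical exponent, for small $F$, for the Klein--Gordon equation on a closed negatively curved manifold.

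\subsection{Preliminaries}

Throughout, $H\neq\{0\}$ is a complex Hilbert space, $A$ is a linear $m$-accretive operator, $S(t)=e^{-tA}$ is the associated contraction semigroup, and $\Gamma=\Gamma^*\in L(H)$. Numbers are identified with multiples of the identity. An operator $F$ is coercive if $F\geq f$ for some $f>0$.

For self-adjoint $P,F\in L(H)$, the equation $\Ric(P)=F$ means that
\[
(Ax,Py)+(Px,Ay)+(\Gamma Px,Py)=(Fx,y)\quad\mbox{for all }x,y\in D(A).
\]
It implies $PD(A)\subset D(A^*)$. For $x\in D(A)$, the closed-loop trajectory $z(t)=e^{-t(A+\Gamma P)}x$ satisfies
\begin{equation}
z'=-Az-\Gamma Pz,\qquad (Pz)'=A^*Pz-Fz. \label{ham}
\end{equation}
Consequently, for any curves $y,p$ of class $C^1$ in $H$, with values in $D(A)$ and $D(A^*)$ respectively,
\begin{equation}
\frac{d}{dt}(p-Py,z)=(p'-A^*p+Fy,z)-(y'+Ay+\Gamma p,Pz). \label{wr}
\end{equation}

We use two classical facts (see \cite{CZ}, Sections 5.1 and 6.2).

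(a) If $-A_1$ generates a $C_0$-semigroup, $\Gamma_1\in L(H)$ is coercive and $F\geq0$, then $A_1^*X+XA_1+X\Gamma_1X=F$ has a bounded solution $X\geq0$.

(b) (Datko) A $C_0$-semigroup whose trajectories all belong to $L^2(0,\infty;H)$ is exponentially stable.

\begin{definition}
An $\varepsilon$-quasimode is a unit vector $x\in D(A^*)$ with $\|(A^*-i\omega)x\|\leq\varepsilon$ for some $\omega\in\mathbb R$. We set
\[
g_-=\lim_{\varepsilon\to0}\inf\,(\Gamma x,x),\qquad g_+=\lim_{\varepsilon\to0}\sup\,(\Gamma x,x),
\]
where $x$ runs over the $\varepsilon$-quasimodes. If there are none for small $\varepsilon$, then $g_-=+\infty$ and $g_+=-\infty$.
\end{definition}

\begin{definition}
A corrector with bounds $0<g_0\leq g_1$ is a self-adjoint $R\in L(H)$ such that $RD(A^*)\subset D(A)$ and
\begin{equation}
AR+RA^*=\Gamma-G\ \mbox{ on }D(A^*),\qquad g_0\leq G\leq g_1. \label{cor}
\end{equation}
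\end{definition}

If $\Gamma$ is coercive, $R=0$ is a corrector. In general we obtain one by averaging along the free motion, as in Sj\"ostrand's work on damped waves \cite{Sjo}. The passage from frequency to time below is the one used for resolvent tests of observability \cite{BZ}.

\begin{lemma}\label{L1}
Let $0<g_0<g_1$, $g_0<g_-$ and $g_+<g_1$. Then there is a corrector with bounds $g_0,g_1$, for which
\begin{equation}
G=m+\int_0^\infty\chi(t)^2S(t)(\Gamma-m)S(t)^*dt, \label{avg}
\end{equation}
where $m=(g_0+g_1)/2$, $\chi\in C_c^\infty(0,\infty)$ is real and $\int\chi^2=1$.
\end{lemma}

\noindent\textbf{Proof.} Let $b=(g_1-g_0)/2$. By the definition of $g_\pm$, there are $\eta\in(0,b)$ and $\varepsilon>0$ such that $|((\Gamma-m)x,x)|\leq b-\eta$ for all $\varepsilon$-quasimodes. With $c=\|\Gamma-m\|/\varepsilon^2$ it follows that
\[
|((\Gamma-m)x,x)|\leq(b-\eta)\|x\|^2+c\|(A^*+i\omega)x\|^2,\qquad x\in D(A^*),\ \omega\in\mathbb R.
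\]
By dilation, choose $\chi$ with $c\int\chi'^2\leq\eta$. For $x\in D(A^*)$, the function $v=\chi S^*x$ satisfies $v'+A^*v=\chi'S^*x$. We apply the last inequality to the Fourier transform of $v$ and integrate in $\omega$. Plancherel's theorem and $\|S(t)\|\leq1$ give $|((G-m)x,x)|\leq b\|x\|^2$, that is, $g_0\leq G\leq g_1$.

Set $W(t)=\int_t^\infty\chi^2$ and $R=\int_0^\infty W(t)S(t)(\Gamma-m)S(t)^*dt$. For $x,y\in D(A^*)$,
\[
(RA^*x,y)+(Rx,A^*y)=-\int_0^\infty W\frac{d}{dt}((\Gamma-m)S^*x,S^*y)\,dt=((\Gamma-G)x,y).
\]
Hence $Rx\in D(A)$ and (\ref{cor}) holds.\hfill$\square$

\section{The case of a coercive quadratic term}

In this section $\Gamma$ is coercive up to a corrector. The reader may first take $R=0$.

\begin{theorem}\label{T2}
Let $R$ be a corrector with bounds $g_0,g_1$, and let $M>0$ satisfy $\kappa:=\|R\|\sqrt{M/g_0}\leq\frac14$. Set
\[
\rho=2\sqrt{M/g_0},\qquad\theta=\sqrt{1-\kappa^2}\;\vartheta(g_0,g_1).
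\]
Then the following hold for $0\leq F\leq M$, with $C$ depending only on $g_1/g_0$.

(i) Equation (\ref{are}) has exactly one solution $P=P(F)$ with $0\leq P\leq\rho$. It satisfies $\|P(F)\|\leq2\sqrt{\|F\|/g_0}$.

(ii) If $0\leq Q\leq\rho$ and $\Ric(Q)=F+E$, with $E=E^*\in L(H)$ of any sign, then
\begin{equation}
\|Q-P(F)\|\leq C\rho\,(\|E\|/M)^{\theta}. \label{res}
\end{equation}

(iii) We have $\|e^{-t(A+\Gamma P)}\|\leq C(1+g_1\rho t)^{1/2-\theta}$. If $F$ is coercive, this semigroup is exponentially stable.
\end{theorem}

\noindent\textbf{Proof.} We first construct a solution, then prove a monotonicity formula along closed-loop trajectories, and finally compare two trajectories.

\noindent\textbf{Step 1.} Since $G-RFR\geq(1-\kappa^2)g_0$, fact (a) applies with $A_1=A+RF$ and $\Gamma_1=G-RFR$. After rearranging, it gives $X\geq0$ such that
\begin{equation}
A^*X+XA+XGX=L^*FL,\qquad L:=I-RX. \label{tr}
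\end{equation}
For every $\nu>0$, this implies
\[
X=\int_0^\infty e^{-\nu t}S(t)^*(L^*FL+\nu X-XGX)S(t)\,dt\leq\frac{\|F\|\|L\|^2}{\nu}+\frac{\nu}{4g_0},
\]
because $\nu X-g_0X^2\leq\nu^2/(4g_0)$. Minimizing in $\nu$ we get $\|X\|\leq\sqrt{\|F\|/g_0}+\kappa\|X\|$. Thus $\|X\|\leq\frac43\sqrt{\|F\|/g_0}$ and $\|R\|\|X\|\leq\frac13$. Therefore $L$ is invertible, and
\[
P:=XL^{-1}=X^{1/2}(I-X^{1/2}RX^{1/2})^{-1}X^{1/2}
\]
satisfies $0\leq P\leq2\sqrt{\|F\|/g_0}$.

By (\ref{cor}) and (\ref{tr}), $L$ maps $D(A)$ into itself and $AL=LA+B$ there, with $B$ bounded. The operator $(\lambda+A)L(\lambda+A)^{-1}=L+B(\lambda+A)^{-1}$ is invertible for large $\lambda$, so $LD(A)=D(A)$. Given $y\in D(A)$, write $y=Lv$ and $p=Py=Xv$. Then $y=v-Rp$, and
\[
2\re(Ay,p)+(\Gamma p,p)=2\re(Av,p)+(Gp,p)=(Fy,y).
\]
By polarization, $\Ric(P)=F$.

\noindent\textbf{Step 2.} With $g=g_0+g_1$, replace $(A,\Gamma,F,P,R)$ by
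\[
\big(A/(\rho g),\ \Gamma/g,\ F/(\rho^2g),\ P/\rho,\ \rho R\big),
\]
and rescale $Q$, $E$, $M$ and time accordingly. This does not change $\kappa$ or $\theta$. So we may assume that $\rho=1$ and $g_0+g_1=1$. Then $M\leq1$ and $\|R\|\leq\frac12$.

Let $Q$ be as in (ii), with $\|E\|\leq\delta$ and $0<\delta\leq1$. For a unit vector $x\in D(A)$, put
\[
y=e^{-t(A+\Gamma Q)}x,\qquad p=Qy,\qquad v=y+Rp,\qquad\widetilde F=F+E.
\]
We have $\frac12\|y\|\leq\|v\|\leq\frac32\|y\|$ and $0\leq(p,v)\leq\frac32\|y\|^2$. By (\ref{ham}) and (\ref{cor}), $v'=-Av-Gp-R\widetilde Fy$. Since $A$ is accretive,
\begin{align}
\frac{d}{dt}(p,v)&=-(Gp,p)-(\widetilde Fy,y)-2\re(\widetilde Fy,Rp), \label{e1}\\
\frac{d}{dt}\|v\|^2&\leq-2\re(Gp,v)-2\re(\widetilde Fy,Rv). \label{e2}
\end{align}
Now let
\[
s=\frac1{1+t},\qquad q=p+sv,\qquad\mathcal E=(q,v)=(p,v)+s\|v\|^2.
\]
As $s'=-s^2$, (\ref{e1}) and (\ref{e2}) yield
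\[
\mathcal E'\leq-(Gq,q)+s^2((G-1)v,v)-(\widetilde Fy,y)-2\re(\widetilde Fy,Rq).
\]
The contribution of $F$ to the last two terms is at most $(FRq,Rq)\leq\kappa^2(Gq,q)$. Since $\|Rq\|\leq\frac54\|y\|$, that of $E$ is at most $\frac72\delta\|y\|^2\leq14\delta\mathcal E/s$. Next, $\theta^2=(1-\kappa^2)g_0g_1$, so Cauchy's inequality gives
\[
2\theta s\,\mathcal E\leq(1-\kappa^2)(Gq,q)+s^2g_0g_1(G^{-1}v,v).
\]
Finally, $(G-g_0)(g_1-G)\geq0$ means that $G+g_0g_1G^{-1}\leq1$. Combining these inequalities we obtain the monotonicity formula
\begin{equation}
\mathcal E'\leq\Big(-\frac{2\theta}{1+t}+14\delta(1+t)\Big)\mathcal E. \label{mon}
\end{equation}
Hence, for $0\leq t\leq2\delta^{-1/2}$,
\begin{equation}
(p,v)\leq C(1+t)^{-2\theta},\qquad\|y\|\leq C(1+t)^{1/2-\theta}. \label{b1}
\end{equation}
Moreover, $\|F^{1/2}R\|\leq\frac14\sqrt{g_0}$, so (\ref{e1}) implies
\begin{equation}
\frac{d}{dt}(p,v)\leq-\frac34\big(g_0\|p\|^2+(Fy,y)\big)+2\|E\|\|y\|^2. \label{e3}
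\end{equation}
With $T=\delta^{-1/2}$, we deduce from (\ref{b1}) and (\ref{e3}) that
\begin{equation}
\int_T^{2T}\|p\|^2dt\leq CT^{-2\theta}. \label{b2}
\end{equation}
For $Q=P$ we have $E=0$ and $\delta$ is arbitrary, so (\ref{b1}) holds for all $t$. Also, (\ref{e3}) gives $\int_0^\infty(Fy,y)dt\leq2$. By density and fact (b), this proves (iii).

\noindent\textbf{Step 3.} Let $z=e^{-t(A+\Gamma P)}x_1$, with $x_1\in D(A)$ a unit vector. The pair $(z,Pz)$ obeys the same bounds as $(y,p)$. By (\ref{wr}),
\begin{equation}
\frac{d}{dt}((Q-P)y,z)=-(Ey,z). \label{dif}
\end{equation}
We integrate from $0$ to $t$ and average over $t\in[T,2T]$. By (\ref{b1}) and (\ref{b2}),
\begin{align*}
|((Q-P)x,x_1)|&\leq\frac1T\int_T^{2T}\big(\|p\|\|z\|+\|y\|\|Pz\|\big)dt+\delta\int_0^{2T}\|y\|\|z\|\,dt\\
&\leq CT^{-2\theta}+C\delta T^{2-2\theta}=2C\delta^\theta.
\end{align*}
This proves (\ref{res}) when $\|E\|\leq1$. Otherwise (\ref{res}) follows from $\|Q-P\|\leq1$. Taking $E=0$ and $\delta\to0$ gives the uniqueness in (i).\hfill$\square$

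\begin{corollary}\label{C2}
If $0<g_0\leq\Gamma\leq g_1$, then (\ref{are}) has exactly one nonnegative solution for each $F\geq0$. Estimate (\ref{res}) holds for every $M>0$ with $\theta=\vartheta(g_0,g_1)$. In particular, (\ref{main}) holds.
\end{corollary}

Indeed, for $R=0$ the numbers $M$ and $\rho$ can be arbitrarily large.

Estimate (\ref{res}) also covers bounded perturbations of the other data. If $0\leq Q\leq\rho$ solves the equation with data $A+A_1$, $\Gamma+\Gamma_1$, $F+F_1$, then $\|E\|\leq\|F_1\|+2\rho\|A_1\|+\rho^2\|\Gamma_1\|$.

\section{The noncoercive case}

We now make no assumption on the sign of $\Gamma$. By Theorem \ref{T2}(i), the solutions obtained from two different correctors coincide for small $F$. So, if a corrector exists, we may define
\[
\theta(A,\Gamma):=\sup\{\theta;\ P(\cdot)\mbox{ is $\theta$-H\"older on }\{0\leq F\leq M\}\mbox{ for some }M>0\}.
\]

\begin{theorem}\label{T3}
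The following assertions are equivalent:

(i) $g_->0$;

(ii) equation (\ref{are}) has a nonnegative solution for all sufficiently small $F\geq0$;

(iii) equation (\ref{are}) has a nonnegative solution for one coercive $F$.

\noindent If $0<g_-<\infty$, then
\begin{equation}
\vartheta(g_-,g_+)\leq\theta(A,\Gamma)\leq\tfrac12. \label{two}
\end{equation}
If $g_->0$ and $\Gamma\geq0$, then (\ref{are}) has exactly one nonnegative solution for every $F\geq0$. It is H\"older continuous on each bounded set of such $F$, with an exponent depending on the set.
\end{theorem}

\noindent\textbf{Proof.} \textbf{Step 1.} Lemma \ref{L1} and Theorem \ref{T2} show that (i) implies (ii). They also give the first inequality in (\ref{two}), on taking $g_0,g_1$ close to $g_-,g_+$ and then $M$ small. Clearly (ii) implies (iii).

\noindent\textbf{Step 2.} Let $P\geq0$ and $\Ric(P)=F\geq f>0$, so that $P\neq0$. For $\eta>0$ set
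\[
Z=P+\eta,\qquad B=F-P\Gamma P,\qquad\widehat A=A-\tfrac12Z^{-1}B.
\]
By (\ref{are}) and the accretivity of $A$, we have $\re(\widehat Ay,Zy)\geq0$ on $D(A)$. Thus $Z^{1/2}e^{-t\widehat A}Z^{-1/2}$ is a contraction, and so is its adjoint. Differentiating at $t=0$ gives $\re(\widehat A^*x,Z^{-1}x)\geq0$ on $D(A^*)$.

Let $x$ be an $\varepsilon$-quasimode and $y=Z^{-1}x$. Since $(x,y)$ is real, we get $(By,y)\leq2\re(A^*x,y)\leq2\varepsilon\|y\|$. Therefore
\[
(\Gamma Py,Py)\geq f\|y\|^2-2\varepsilon\|y\|.
\]
As $\|Py\|\leq1$, the vector $y$ stays bounded when $\eta\to0$. Hence $Py=x-\eta y\to x$. Also $\|y\|\geq1/(\|P\|+\eta)$. For $\varepsilon<f/\|P\|$ we conclude that $(\Gamma x,x)\geq f\|P\|^{-2}-2\varepsilon\|P\|^{-1}$, and so
\[
g_-\geq f\|P\|^{-2}.
\]
This proves (i). If $g_-<\infty$, it also shows that $\|P(f)-P(0)\|\geq\sqrt{f/g_-}$, which is the second inequality in (\ref{two}).

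\noindent\textbf{Step 3.} Let $\Gamma\geq0$ and let $R$ be a corrector with bounds $g_0,g_1$. For $0<\lambda<1$, the operator $\lambda R$ satisfies (\ref{cor}) with $(1-\lambda)\Gamma+\lambda G$ in place of $G$. So it is a corrector with bounds $\lambda g_0$ and $\max(g_1,\|\Gamma\|)$. For fixed $M$ and $\lambda\to0$, we have
\[
\kappa=\|R\|\sqrt{\lambda M/g_0}\to0,\qquad\rho=2\sqrt{M/(\lambda g_0)}\to\infty.
\]
The last assertions now follow from Theorem \ref{T2}.\hfill$\square$

\medskip

For indefinite $\Gamma$ the smallness of $F$ cannot be dropped. If $A=\operatorname{diag}(0,1)$ and $\Gamma=\operatorname{diag}(1,-1)$, then $g_-=1$, but (\ref{are}) has no self-adjoint solution for $F=f>1$.

\section{Application to the $H^\infty$-control problem}

A bounded feedback $u=Ny$ is called stabilizing if $-A+B_2N$ generates an exponentially stable semigroup. The next result is a counterpart, for contraction semigroups, of the imaginary-axis condition of Scherer \cite{Sch}. Closed-loop stability, which is a hypothesis in \cite{Mar}, Theorem 4.1, is here a conclusion.

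\begin{theorem}\label{T4}
Let $\gamma>0$ and $\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*$. For system (\ref{sys}) the following are equivalent:

(i) $g_->0$;

(ii) for every $C_1$ of sufficiently small norm, there is a stabilizing feedback for which the map $w\mapsto z$ has $L^2$-norm less than $\gamma$;

(iii) such a feedback exists for $C_1=0$.
\end{theorem}

\noindent\textbf{Proof.} Assume (i). It remains true with some $\gamma_1<\gamma$ in place of $\gamma$. By Theorem \ref{T3}, the equation corresponding to $\gamma_1$ has a solution $P\geq0$ for some $F=f>0$. With $u=-B_2^*Py$, classical solutions of the state equation satisfy
\[
\frac{d}{dt}(Py,y)+f\|y\|^2+\|u\|^2=\gamma_1^2\|w\|^2-\|\gamma_1w-\gamma_1^{-1}B_1^*Py\|^2\leq\gamma_1^2\|w\|^2.
\]
The integrated inequality extends to mild solutions by density. For $w=0$ and arbitrary $y(0)$, it shows by fact (b) that the feedback is stabilizing. For $y(0)=0$ it gives (ii) whenever $\|C_1\|^2\leq f$. Clearly (ii) implies (iii).

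Assume (iii), with feedback $N$. The resolvents $\Phi_\omega=(i\omega+A-B_2N)^{-1}$ are uniformly bounded, and $\|N\Phi_\omega B_1\|\leq\gamma_1$ for some $\gamma_1<\gamma$ and all real $\omega$. For an $\varepsilon$-quasimode $x$ with frequency $\omega$,
\[
x=\Phi_\omega^*(A^*-i\omega)x-\Phi_\omega^*N^*B_2^*x.
\]
Hence $1\leq C\varepsilon+C\|B_2^*x\|$ and $\|B_1^*x\|\leq C\varepsilon+\gamma_1\|B_2^*x\|$. It follows that $g_-\geq(1-\gamma_1^2/\gamma^2)C^{-2}>0$.\hfill$\square$

\section{Optimality of the exponent}

If $g_0=g_1$, the exponent $\frac12$ in (\ref{main}) is optimal already for $A=0$ and $H=\mathbb C$. We treat the remaining case.

\begin{theorem}\label{T5}
Let $0<g_0<g_1$ and $\theta>\vartheta(g_0,g_1)$. For every sufficiently small $\delta>0$ there are matrices $A=-A^*$, $g_0\leq\Gamma\leq g_1$ and $0\leq F\leq\frac12$, of a size depending on $\delta$, such that
\[
\|P(F+\delta)-P(F)\|>\delta^\theta.
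\]
\end{theorem}

We need two lemmas, which will serve again in Section 6. The first one turns a slowly growing approximate solution of the Hamiltonian system into a lower bound.

\begin{lemma}\label{L52}
Under the hypotheses of Theorem \ref{T2}, let $0\leq F\leq M/2$, $\frac12<\sigma<1$, $K\geq1$, $2\leq t_0\leq T$ and $T^{-2}\leq M/2$. Let $y,p\in C^1([t_0,2T];H)$ take values in $D(A)$ and $D(A^*)$ respectively, and satisfy
\begin{gather}
y(2T)=p(2T)=0,\quad\re(p,y)(t_0)\leq-\frac1K,\quad\|y(t_0)\|\leq K,\quad\|y\|\leq KT^\sigma, \label{c1}\\
\|y'+Ay+\Gamma p\|+\|p'-A^*p+Fy\|\leq KT^{\sigma-2}. \label{c2}
\end{gather}
Then $\|P(F+T^{-2})-P(F)\|\geq cT^{1-2\sigma}$, where $c>0$ depends only on $K$ and $\rho$.
\end{lemma}

\noindent\textbf{Proof.} Put $x=y(t_0)$. For $0<\delta\leq T^{-2}$, let $P_\delta=P(F+\delta)$ and $z_\delta(t)=e^{-(t-t_0)(A+\Gamma P_\delta)}x$. The function $(p-P_\delta y,z_\delta)$ vanishes at $2T$, and its real part at $t_0$ is at most $-1/K$. By (\ref{wr}), applied with $F+\delta$, its derivative is bounded by $(2+\rho)KT^{\sigma-2}\|z_\delta\|$. The Cauchy--Schwarz inequality gives
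\begin{equation}
\int_{t_0}^\infty\|z_\delta\|^2dt\geq cT^{3-2\sigma}. \label{low}
\end{equation}
By (\ref{dif}) and Theorem \ref{T2}(iii),
\[
((P_{\delta_1}-P_\delta)x,x)=(\delta_1-\delta)\int_{t_0}^\infty(z_{\delta_1},z_\delta)\,dt.
\]
The map $\delta\mapsto P_\delta$ is norm continuous up to $\delta=0$. Exponential stability persists under small bounded perturbations, so $\delta\mapsto z_\delta$ is continuous into $L^2$ for $\delta>0$. Thus the left-hand side of (\ref{low}) equals $\frac{d}{d\delta}(P_\delta x,x)$. It remains to integrate over $(0,T^{-2})$.\hfill$\square$

\medskip

The second lemma constructs such curves for two transport equations. Their coefficients alternate, in opposite phase, between values close to $g_0$ and to $g_1$, periodically in $\log t$.

\begin{lemma}\label{L53}
Let $0<g_0<g_1$ and $\frac12+\vartheta(g_0,g_1)<\sigma<1$. There are $\eta,C>0$ and smooth functions $G_1,G_2:(0,\infty)\to(g_0,g_1)$, with $|G_j'(t)|\leq C/t$, having the following property.

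Let $2\leq t_0\leq T$ and $I=(t_0-1,2T+1)$. Let $\alpha=\operatorname{diag}(\alpha_1,\alpha_2)$ be real and smooth on $\overline I$, with
\begin{equation}
\Big|\int_{t_0}^t(\alpha_j-G_j)\,d\tau\Big|\leq\eta t,\qquad t_0\leq t\leq2T,\quad j=1,2. \label{track}
\end{equation}
Then there are a finite-dimensional space $V\subset C_c^\infty(I;\mathbb C^2)$, endowed with the $L^2(d\tau)$ product, an operator $0\leq F_0\leq Ct_0^{-2}$ on $V$, and curves $y_0,p_0\in C^1([t_0,2T];V)$ which satisfy (\ref{c1}) and
\begin{equation}
\|(\partial_t+\partial_\tau)y_0+\alpha(\tau)p_0\|+\|(\partial_t+\partial_\tau)p_0+F_0y_0\|\leq KT^{\sigma-2}. \label{c3}
\end{equation}
Here $K$ depends on $g_0,g_1,\sigma,t_0$, but not on $T$ or $\alpha$.
\end{lemma}

\noindent\textbf{Proof.} \textbf{Step 1.} Let $k=(\sqrt{g_1}-\sqrt{g_0})/(\sqrt{g_1}+\sqrt{g_0})$, so that
\[
\frac1{1+k^2}=\frac12+\vartheta(g_0,g_1),\qquad\frac{1+k}{1-k}=\sqrt{\frac{g_1}{g_0}}.
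\]
By smoothing a square wave, choose a smooth $1$-periodic function $\phi$ of mean zero, with $\max|\phi|<k$, such that $\mu=\int_0^1\phi^2$ satisfies $\sigma(1+\mu)>1$. Let $\Phi$ and $\Psi$ be periodic primitives of $\phi$ and $\mu-\phi^2$. Below, $\phi,\Phi,\Psi$ are evaluated at $\ell\log t$, with $\ell$ large, and $\pm$ stands for $(-1)^j$. With $c_0=\sigma/\sqrt{g_0g_1}$, define
\[
Y_j=t^\sigma e^{\pm\sigma\Phi/\ell},\qquad h=t^{2\sigma-1}e^{\sigma\Psi/\ell},\qquad q_j=c_0(1\mp\phi)\frac{h}{Y_j},\qquad G_j=\frac{Y_j'}{q_j}.
\]
Since $tY_j'=\sigma(1\pm\phi)Y_j$, we have
\[
G_j=\sqrt{g_0g_1}\;\frac{1\pm\phi}{1\mp\phi}\;e^{O(1/\ell)}.
\]
We fix $\ell$ so large that $g_0<G_j<g_1$. The functions $G_j$, $t^{-\sigma}Y_j$ and $t^{1-\sigma}q_j$ are periodic in $\log t$. In particular $|G_j'|\leq C/t$, $|q|\leq Ct^{\sigma-1}$ and $|q'|\leq Ct^{\sigma-2}$. Moreover,
\[
q\cdot Y=2c_0h,\qquad q\cdot Y'=2c_0\sigma(1-\phi^2)\frac ht,\qquad h'=\big(2\sigma-1+\sigma(\mu-\phi^2)\big)\frac ht.
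\]
Therefore
\begin{equation}
q'\cdot Y=2c_0\big(\sigma(1+\mu)-1\big)\frac ht\geq ct^{2\sigma-2},\qquad c>0. \label{pos}
\end{equation}

\noindent\textbf{Step 2.} By (\ref{track}) and an integration by parts, every $C^1$ function $f$ satisfies
\begin{equation}
\Big|\int_{t_0}^t(\alpha_j-G_j)f\,d\tau\Big|\leq\eta t|f(t)|+\eta\int_{t_0}^t\tau|f'|\,d\tau. \label{ibp}
\end{equation}
Hence $\widehat Y_j:=Y_j(t_0)+\int_{t_0}^t\alpha_jq_j$ differs from $Y_j$ by at most $C\eta t^\sigma$. For small $\eta$, (\ref{pos}) gives $q'\cdot\widehat Y\geq\frac c2t^{2\sigma-2}$. The matrix
\[
B(t)=\frac{q'(t)\,q'(t)^\top}{q'(t)\cdot\widehat Y(t)}
\]
then satisfies $0\leq B\leq Ct^{-2}$ and $B\widehat Y=q'$.

Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ near $2$, and a function $0\leq\zeta\in C_c^\infty(1,2)$ of integral one. Put
\[
\widetilde q_j=\chi(t/T)q_j-\lambda_j\zeta(t/T),\qquad\widetilde Y_j=Y_j(t_0)+\int_{t_0}^t\alpha_j\widetilde q_j\,d\tau.
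\]
By (\ref{ibp}), for small $\eta$ we have $\int\alpha_j\zeta(t/T)dt\geq g_0T/2$, while $\int_{t_0}^{2T}\alpha_j\chi(t/T)q_jdt=O(T^\sigma)$. So we can choose $\lambda_j=O(T^{\sigma-1})$ with $\widetilde Y_j(2T)=0$. Then
\[
\widetilde Y'=\alpha\widetilde q,\qquad|\widetilde Y|\leq CT^\sigma,\qquad|\widetilde q\,'-B\widetilde Y|\leq CT^{\sigma-2}.
\]
The second relation follows from (\ref{ibp}). In the third, the left-hand side vanishes on $[t_0,T]$, and each of its two terms is $O(T^{\sigma-2})$ on $[T,2T]$. At $t_0$ we have $(\widetilde Y,\widetilde q)=(Y,q)$ and $q\cdot Y>0$. These values do not depend on $T$ or $\alpha$.

\noindent\textbf{Step 3.} Extend $B$ by constants to $\overline I$. For $\psi\in C_c^\infty(-1,1)$ of $L^2$-norm one, set
\[
y_0(t,\tau)=\widetilde Y(t)\psi(\tau-t),\qquad p_0(t,\tau)=-\widetilde q(t)\psi(\tau-t).
\]
These curves satisfy (\ref{c1}). If the support of $\psi$ is close enough to $0$, they satisfy (\ref{c3}) with $F_0$ the multiplication by $B(\tau)$, since $\alpha$ and $B$ are uniformly continuous.

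Take increasing finite-dimensional spaces $V_n\subset C_c^\infty(I;\mathbb C^2)$ whose union is dense in $H_0^1$. Replace $y_0,p_0$ by their $H_0^1$-orthogonal projections on $V_n$, and $F_0$ by its $L^2$-compression to $V_n$. All terms in (\ref{c1}) and (\ref{c3}) converge as $n\to\infty$, uniformly in $t$. It suffices to double $K$ and take $V=V_n$ with $n$ large.\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{T5}.} Choose $\sigma$ as in Lemma \ref{L53} with $\sigma-\frac12<\theta$. Apply that lemma with $\alpha_j=G_j$, with $t_0$ fixed so that $Ct_0^{-2}\leq\frac12$, and with $T=\delta^{-1/2}$. Let $A$ and $\Gamma$ be the compressions of $\partial_\tau$ and $\alpha$ to $H=V$, and let $F=F_0$. Then $A=-A^*$ and $g_0\leq\Gamma\leq g_1$. Projecting (\ref{c3}) on $V$ gives (\ref{c2}). Lemma \ref{L52}, with $R=0$ and $M=1$, yields
\[
\|P(F+\delta)-P(F)\|\geq c\,\delta^{\sigma-1/2},
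\]
with $c$ independent of $\delta$. This exceeds $\delta^\theta$ for small $\delta$.\hfill$\square$

\section{An example: waves on a negatively curved manifold}

Let $\Omega$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\geq2$. Let $b_1,b_2$ be smooth real functions. We consider
\[
\xi_{tt}-\Delta\xi+\xi=b_1w+b_2u\quad\mbox{in }(0,\infty)\times\Omega.
\]
Put $\Lambda=(1-\Delta)^{1/2}$ and $H=H^1(\Omega)\times L^2(\Omega)$, with squared norm $\|\Lambda\xi_1\|^2+\|\xi_2\|^2$. Then
\[
A(\xi_1,\xi_2)=(-\xi_2,\Lambda^2\xi_1),\qquad\Gamma(\xi_1,\xi_2)=(0,a\xi_2),\qquad a=b_2^2-\gamma^{-2}b_1^2.
\]
The operator $A$ is skew-adjoint. The operator $\Gamma$ is never coercive, and $a$ may change sign.

For $\nu$ in the unit tangent bundle $S\Omega$, let $\langle a\rangle_L(\nu)$ be the mean of $a$ over the geodesic segment of length $L$ issued from $\nu$. As in the theory of damped waves \cite{Sjo}, we set
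\[
a_-=\sup_{L>0}\min_{S\Omega}\langle a\rangle_L,\qquad a_+=\inf_{L>0}\max_{S\Omega}\langle a\rangle_L.
\]
By subadditivity, both are also the limits as $L\to\infty$.

\begin{theorem}\label{T6}
(i) The condition $g_->0$ holds if and only if
\begin{equation}
a_->0\quad\mbox{and}\quad\int_\Omega a|e|^2dx>0\ \mbox{ for every eigenfunction $e$ of $\Delta$}. \label{gcc}
\end{equation}

(ii) Under (\ref{gcc}), $\theta(A,\Gamma)\geq\vartheta(a_-,a_+)$.

(iii) If (\ref{gcc}) holds and $\Omega$ has negative sectional curvature, then
\begin{equation}
\theta(A,\Gamma)=\frac{\sqrt{a_-a_+}}{a_-+a_+}. \label{exact}
\end{equation}
If moreover $a_-<a_+$ and $M>0$ is small, then a residual set of the compact operators $0\leq F\leq M/2$ satisfies
\begin{equation}
\limsup_{\delta\downarrow0}\delta^{-\theta}\|P(F+\delta)-P(F)\|=\infty\quad\mbox{for all }\theta>\vartheta(a_-,a_+). \label{gen}
\end{equation}
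\end{theorem}

\noindent\textbf{Proof.} Assertions (i) and (ii) are proved in the first two steps. For (iii) we find two geodesics along which $a/2$ imitates $G_1$ and $G_2$, and we carry the curves of Lemma \ref{L53} on Gaussian beams.

\noindent\textbf{Step 1.} In the unitary coordinates $w_\pm=(\xi_2\mp i\Lambda\xi_1)/\sqrt2$ we have
\[
A=\operatorname{diag}(i\Lambda,-i\Lambda),\qquad(\Gamma x,x)=\frac12\int_\Omega a|w_++w_-|^2dx.
\]
By Egorov's theorem \cite{Tay}, $e^{it\Lambda}ae^{-it\Lambda}$ is a pseudodifferential operator of order zero, depending smoothly on $t$, whose principal symbol is $a$ transported by the geodesic flow. We also recall that the essential spectrum of a self-adjoint classical operator of order zero is the range of its principal symbol.

Let $x_n$ be $\varepsilon_n$-quasimodes with frequencies $\omega_n$ and $\varepsilon_n\to0$. Along a subsequence, one of two cases occurs.

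If $\omega_n$ converges, then $x_n$ converges to an eigenvector of $A$, because the resolvent is compact. In this case $(\Gamma x_n,x_n)\to\frac12\int a|e|^2$ for a normalized eigenfunction $e$.

If $\omega_n\to\pm\infty$, then $x_n\rightharpoonup0$. One component of $x_n$ tends to zero, and the other one, $w_n$, satisfies $(\Lambda-|\omega_n|)w_n\to0$. So for fixed $L$,
\[
2(\Gamma x_n,x_n)=\frac1L\int_0^L(e^{it\Lambda}ae^{-it\Lambda}w_n,w_n)\,dt+o(1).
\]
The limit points of this sequence lie between $\min\langle a\rangle_L$ and $\max\langle a\rangle_L$. Since $L$ is arbitrary, they lie in $[a_-,a_+]$.

Thus (\ref{gcc}) implies $g_->0$. Conversely, let $g_->0$. The second condition in (\ref{gcc}) is immediate. As $S(t)$ is unitary, the first diagonal block of (\ref{avg}) gives $\int\chi^2e^{-it\Lambda}ae^{it\Lambda}dt\geq2g_0>0$. Passing to symbols, $\int\chi(t)^2a(c(t))dt\geq2g_0$ for every unit speed geodesic $c$. Averaging over time translations of $c$, we get $a_-\geq2g_0$. This proves (i).

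\noindent\textbf{Step 2.} Fix $N>0$. On each eigenspace of $A$ whose eigenvalue has modulus at most $N$, with orthogonal projection $\pi$, set $D=(2\pi\Gamma\pi/a_-)^{-1/2}$. This is well defined by (\ref{gcc}). Set $D=I$ on the other eigenspaces. Then $D$ is positive and invertible, it commutes with $A$, and $D-I$ has finite rank.

The operator $P$ solves (\ref{are}) with data $(\Gamma,F)$ exactly when $D^{-1}PD^{-1}$ solves it with data $(D\Gamma D,D^{-1}FD^{-1})$. Hence $\theta(A,\Gamma)=\theta(A,D\Gamma D)$. The form of $D\Gamma D$ equals $a_-/2$ on the unit eigenvectors of frequency at most $N$. It agrees with that of $\Gamma$ on the other eigenvectors, and asymptotically on weakly null sequences. By Step 1, the numbers $g_\pm$ of $D\Gamma D$ lie within $o(1)$ of $[a_-/2,a_+/2]$ as $N\to\infty$. Now (ii) follows from (\ref{two}).

If $a_-=a_+$, then (\ref{two}) also gives (\ref{exact}). From now on, let $a_-<a_+$ and let the curvature be negative. Fix $\theta>\vartheta(a_-,a_+)$. We use Lemma \ref{L53} with $g_0=a_-/2$, $g_1=a_+/2$ and $\sigma-\frac12<\theta$.

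\noindent\textbf{Step 3.} The geodesic flow is a topologically mixing Anosov flow, so it has Bowen's specification property (see \cite{KH}, Sections 17.6 and 18.3). We need it in the following form. For every $\varepsilon>0$ there is $N>0$ such that, given finitely many orbit segments of any common length $L$, some orbit stays $\varepsilon$-close to the $n$-th segment during $[t_n,t_n+L]$, for each $n$, where $t_n=t_0+n(L+N)$.

Since $S\Omega$ is connected, $\langle a\rangle_L$ takes every value in $[a_-,a_+]$. For $j=1,2$ and $t_n\leq2T$, choose as the $n$-th segment one on which the mean of $a$ is $2G_j(t_n)$. Let $c_j$ be the resulting geodesic and $\alpha_j(t)=a(c_j(t))/2$. As $|G_j'|\leq C/t$,
\[
\Big|\int_{t_0}^t(\alpha_j-G_j)\,d\tau\Big|\leq C\Big(\varepsilon+\frac NL+\frac{L+N}{t_0}\Big)t,\qquad t_0\leq t\leq2T.
\]
Take $\varepsilon$ small and then $L$ large. For all sufficiently large $t_0$ and all $T\geq t_0$, the right-hand side is at most $\eta t/2$.

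There are only countably many closed orbits. After a small change of the initial vectors, we may therefore assume that $c_1$ and $c_2$ lift to distinct nonperiodic orbits in $S\Omega$, and that (\ref{track}) holds. Let $I,V,F_0,y_0,p_0,K$ be given by Lemma \ref{L53}.

\noindent\textbf{Step 4.} Fermi coordinates $(\tau,x')$ along $c_j|_{\overline I}$ define a local diffeomorphism from a thin tube into $\Omega$. We give the tube the pulled-back metric. The Gaussian beam construction (see \cite{Ral} and \cite{DKLS}, Section 3) provides, for $\omega\to+\infty$, functions
\[
\psi_{j,\omega}=\omega^{(d-1)/4}e^{i\omega\varphi_j}m_{j,\omega},\qquad\varphi_j=\tau+O(|x'|^2),\qquad\operatorname{Im}\varphi_j\geq c|x'|^2,
\]
with the following properties. The phases are smooth. The amplitudes are bounded in $C^\infty$ and vanish near the lateral boundary of the tube. Moreover $\|(\Delta+\omega^2)\psi_{j,\omega}\|_{L^2}=O(1)$, and $|\psi_{j,\omega}|^2dx$ converges weakly to the measure $d\tau$ on the axis.

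For $v=(v_1,v_2)\in C_c^\infty(I;\mathbb C^2)$, let $Uv\in C^\infty(\Omega)$ be the sum of the push-forwards of $v_j(\tau)\psi_{j,\omega}$, a push-forward being the sum over preimages. For fixed $v,\widetilde v$ we have, in $L^2(\Omega)$,
\begin{gather}
aUv=2U(\alpha v)+o(1),\qquad(\Lambda^2-\omega^2)Uv=-2i\omega\,U\partial_\tau v+o(\omega), \label{gb1}\\
(Uv,U\widetilde v)\to(v,\widetilde v). \label{gb2}
\end{gather}
Relations (\ref{gb1}) follow from the product rule, since $\nabla\tau\cdot\nabla\varphi_j=1+O(|x'|)$ and $\||x'|\psi_{j,\omega}\|=O(\omega^{-1/2})$.

To prove (\ref{gb2}), split $v$ and $\widetilde v$ into pieces with short supports. Two pieces on the same geodesic whose supports meet lie in an embedded part of the tube, and there we use the limit of $|\psi_{j,\omega}|^2dx$. Any other two pieces lie along arcs with disjoint lifts to $S\Omega$. Wherever both phases are real, their differentials are then different. So the scalar product of these pieces tends to zero, by nonstationary phase.

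Define $J^\pm v=2^{-1/2}(\pm i\omega^{-1}Uv,\,Uv)\in D(A)$. By (\ref{gb1}) and (\ref{gb2}), these vectors are bounded in $H$, $(J^+v,J^+\widetilde v)\to(v,\widetilde v)$, and
\begin{align*}
(A-i\omega)J^+v&=(J^++J^-)\partial_\tau v+o(1),\\
(A-i\omega)J^-v&=-2i\omega J^-v+O(1),\\
\Gamma J^+v&=(J^++J^-)\alpha v+o(1).
\end{align*}
The first relation also shows that $J^+v\rightharpoonup0$. We set $F_\omega=J^+F_0(J^+|_V)^*$ and
\[
y=e^{-i\omega t}\Big(J^+y_0+\frac{J^-(\partial_\tau y_0+\alpha p_0)}{2i\omega}\Big),\qquad
p=e^{-i\omega t}\Big(J^+p_0+\frac{J^-\partial_\tau p_0}{2i\omega}\Big).
\]
The operator $F_\omega$ has finite rank, and $0\leq F_\omega\leq2Ct_0^{-2}$ for large $\omega$. For any fixed compact operator $F_1$, the relations above give
\begin{align*}
y'+Ay+\Gamma p&=e^{-i\omega t}J^+\big((\partial_t+\partial_\tau)y_0+\alpha p_0\big)+o(1),\\
p'-A^*p+(F_1+F_\omega)y&=e^{-i\omega t}J^+\big((\partial_t+\partial_\tau)p_0+F_0y_0\big)+o(1).
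\end{align*}
The errors are uniform in $t$, since $J^\pm$ are only applied to a bounded subset of a fixed finite-dimensional space. Hence, for large $\omega$, the curves $y,p$ satisfy (\ref{c1}) and (\ref{c2}) for $F=F_1+F_\omega$, with $2K$ in place of $K$.

\noindent\textbf{Step 5.} Fix a corrector, and let $M>0$ be any number allowed in Theorem \ref{T2}. Let $\mathcal K$ be the complete metric space of compact operators $0\leq F\leq M/2$. For $n\geq1$, let $\mathcal O_{\theta,n}$ be the set of $F\in\mathcal K$ such that
\[
\|P(F+\delta)-P(F)\|>n\delta^\theta\quad\mbox{for some }0<\delta<\min(1/n,M/2).
\]
This set is open, by the continuity of $P$. To see that it is dense, let $F_1\in\mathcal K$ with $\|F_1\|<M/2$. Choose $t_0$ so large that $2Ct_0^{-2}$ is less than both $M/2-\|F_1\|$ and a prescribed tolerance. For each large $T$, and then for large $\omega$, Step 4 and Lemma \ref{L52} show that $F=F_1+F_\omega\in\mathcal K$ satisfies
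\[
\|P(F+\delta)-P(F)\|\geq c\,\delta^{\sigma-1/2},\qquad\delta=T^{-2},
\]
with $c$ independent of $T$. Since $\sigma-\frac12<\theta$, we have $F\in\mathcal O_{\theta,n}$ when $T$ is large.

By Baire's theorem, the intersection of the sets $\mathcal O_{\theta,n}$ over all $n$ and all rational $\theta>\vartheta(a_-,a_+)$ is residual in $\mathcal K$. Its elements satisfy (\ref{gen}). As $M$ can be arbitrarily small, $\theta(A,\Gamma)\leq\vartheta(a_-,a_+)$. Together with (ii), this proves (\ref{exact}).\hfill$\square$

\medskip

Formula (\ref{exact}) does not hold on every manifold. On the round sphere the distinct eigenvalues of $A$ are uniformly separated, so all quasimodes are close to eigenvectors. Under (\ref{gcc}), the operator $D$ of Step 2 can then be defined on all eigenspaces at once, and it is bounded and invertible. For $D\Gamma D$ we get $g_-=g_+$, whence $\theta(A,\Gamma)=\frac12$ even if $a_-<a_+$. Thus the sensitivity of the Riccati equation depends on the dynamics of the geodesic flow, and not only on the two averages $a_\pm$.

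\end{document}
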